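# How stable can truthful profit sharing be under an emission cap? Sharp rates for firms with Leontief technologies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study firms with a common, known linear technology that pool their resources under an emission cap. A firm can conceal resources, which then stay idle, but cannot overstate them. Breakaway coalitions obtain permits through the constrained equal awards ($CEA$) rule. We determine how close to the pessimistic core a sharing rule can be if it distributes the maximal profit and no single firm ever gains by concealment.

Suppose that there are $q\geq5$ resources, that no firm owns more than a fraction $\varepsilon$ of any of them, and that demands satisfy the stability condition of Gutiérrez et al. (2018). The smallest relative loss that can be guaranteed to coalitions, over all technologies and numbers of firms, is of order $\min\{\varepsilon\sqrt q,\varepsilon^{2/3}\}$ up to a factor $(\ln q)^{2/3}$. Its exact order is $\varepsilon$ for fixed $q$, and $\min\{1,(\varepsilon\ln q)^{2/3}\}$ for $q\geq1/\varepsilon$. The loss can be removed entirely in large industries of comparable firms where pooling and permits are both valuable and the cap is well below individual demands.

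## 1 Introduction

An authority that caps greenhouse gas emissions wants the permits to be used efficiently and the resulting profits to be accepted by the firms. It must achieve this with information that the firms themselves supply.

Gutiérrez, Llorca, Sánchez-Soriano and Mosquera (2018) model this problem as a linear production situation with a cap, a tax and a bankruptcy rule. They prove two properties of the $CEA$ rule. Under a condition on demands, the firms can pool resources and permits and share the profit in a coalitionally stable way. In addition, no claimant gains by misreporting its demand.

These properties concern different games. The first relies on transfers, while in the second each claimant produces with its own award. Once transfers are included, the stable allocation they construct rewards firms for hiding resources (Example 2). This raises three questions:

a) Can some other way of sharing the profit be both truthful and stable?

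b) If not, how much stability must be given up?

c) Can the cap and the $CEA$ rule be used to recover exact stability?

The answer to (a) is negative in general, for every sharing rule. Our main result, Theorem 5, answers (b) in the worst case, under their condition on demands and for at least five resources. If no firm owns more than a fraction $\varepsilon$ of any resource, the optimal loss is of order $\varepsilon$ for a fixed number $q$ of resources. With many resources it is of order $\varepsilon^{2/3}$, up to logarithms of $q$. It vanishes if and only if $\varepsilon\ln q$ does. Theorem 11 answers (c) positively for large industries of comparable firms with gains from pooling and sufficiently scarce permits.

Section 2 discusses earlier work and Section 3 outlines the approach. Section 4 sets out the model. Section 5 establishes the optimal rates, and Section 6 deals with exact stability. Sections 7 and 8 contain implications and final remarks. The proofs are collected in the appendix.

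## 2 Literature review

Owen (1975) showed that shadow prices give core allocations of linear production games. Gutiérrez et al. (2016) added a limited external resource, which leads to games with externalities, and Gutiérrez et al. (2018) rationed it with bankruptcy rules. Their incentive result for $CEA$ is closely related to the strategy-proofness of the uniform rule (Sprumont, 1991).

The conflict between competitive allocations and endowment incentives is classical. Aumann and Peleg (1974) showed that a trader can gain by destroying goods. Postlewaite (1979) studied such manipulations for general mechanisms, and Lahiri (2008) gave quasi-linear examples. Young (1985) proved that no core selection is coalitionally monotonic with five or more players, and Housman and Clark (1998) reduced this number to four.

On the positive side, the gain from manipulating competitive allocations vanishes in regular large economies (Roberts and Postlewaite, 1976). The Shapley value, which is monotonic, approaches the competitive payoffs under replication (Champsaur, 1975). These are limit theorems for a fixed market structure. Closest in spirit to our question, Kumabe and Yoshida (2024) relax the core multiplicatively in matching and spanning tree games, but they do so to obtain Lipschitz continuity. We know of no earlier optimal rate for approaching the core with exactly truthful rules in linear production games.

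Several of our tools are borrowed. Making prices insensitive to one participant is a standard route to approximate truthfulness in differential privacy (McSherry and Talwar, 2007; Hsu et al., 2016). Balancing the budget with an excluded agent is due to Faltings (2005). Our lower bound adapts the fingerprinting argument of Bun, Steinke and Ullman (2017), with monotonicity in place of privacy. An exponent $2/3$ also occurs, for a different problem, in Talwar, Thakurta and Zhang (2015).

## 3 Our proposal

The technology, market prices, tax and cap are public. Each firm declares a resource bundle, which it must deliver to the joint production plan, so it cannot declare more than it owns. Permits are issued only for that plan. Since every product requires permits, undeclared resources yield nothing. A rule announced in advance divides the joint profit, and the $CEA$ rule determines what a breakaway coalition would receive.

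Exact shadow prices jump, and a firm near a jump gains by making a resource scarce. We therefore use regularized prices. Each firm is then paid according to the best result it could have obtained by concealment, which makes the rule exactly truthful.

The regularization costs roughly its strength $\tau$. Paying for the best concealment costs only about $(\varepsilon/\tau)^2$, because a firm forgoes the price of what it hides. Balancing these two terms gives the exponent $2/3$. We show that no other design improves this exponent.

## 4 Preliminaries

### 4.1 Production model and the $CEA$ game

There are firms $N=\{1,\dots,n\}$, $n\geq2$, and $q$ resources. Permits form input number $m=q+1$. The nonnegative matrix $A$ has a column $a^j\in\mathbb R^m_+$ for each product $j$. Its last row is positive, and so is some resource row. Given the price $p_j$ and the tax $c>0$, the net profit $\pi_j=p_j-ca^j_m$ is positive. The cap is $r>0$. We call $(N,A,p,r,c)$ an *environment*.

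By linear programming duality, the profit obtainable from inputs $e\in\mathbb R^m_+$ is
$$F(e)=\max\{\pi\cdot w: Aw\le e,\ w\geq0\}=\min_{y\in Y}y\cdot e,\qquad Y=\{y\geq0: y\cdot a^j\geq\pi_j\ \ \forall j\}.$$
The function $F$ is nondecreasing, concave and positively homogeneous.

Firm $i$ owns $b^i\in\mathbb R^q_+$, and $B=(b^i)_{i\in N}$ is the resource matrix. We write $b^S=\sum_{i\in S}b^i$ and $x(S)=\sum_{i\in S}x_i$. The demand $d_S$ is the least maximizer of $F(b^S,\cdot)$.

When a partition $P$ forms, the $CEA$ rule awards $\min\{d_S,\lambda_P\}$ to each $S\in P$. The level $\lambda_P$ exhausts the cap, or is infinite if all demands can be met. The pessimistic value of $S$ is
$$v^-(S)=\min_{P\ni S}F\big(b^S,\min\{d_S,\lambda_P\}\big).$$
In particular $v^-(N)=F(b^N,r)$, which we denote by $V(B)$ or $V$. The *pessimistic core* consists of the vectors $x$ with $x(N)=V$ and $x(S)\geq v^-(S)$ for all $S$. Gutiérrez et al. (2018, Corollary 13) give the following sufficient condition for it to be nonempty:
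$$d_N>r,\qquad d_i+d_j\geq 2r/n\quad\text{for all } i\neq j.\tag{H}$$

We also use the bundles $e^i=(b^i,r/n)$, in which the cap is divided equally, and their sums $e^S$. Thus $V=F(e^N)$.

### 4.2 Sharing rules

**Definition 1** *A sharing rule for an environment assigns to every $B\in\mathbb R_+^{q\times n}$ a vector $x(B)\in\mathbb R^n$ whose coordinates add up to $V(B)$. It is incentive compatible if*
$$x_i(b^i,B^{-i})\geq x_i(\hat b^i,B^{-i})\quad\text{for all } i,\ B \text{ and } 0\le\hat b^i\le b^i.$$

Under such a rule, full disclosure is a dominant strategy. The allocation of Gutiérrez et al. (2018, Theorem 7 and Corollary 8) values each firm's resources and $CEA$ award at shadow prices. It is not incentive compatible.

**Example 2** *Take three firms, one resource and two products, with*
$$A=\begin{bmatrix}2&1\\1&4\end{bmatrix},\quad p=\begin{pmatrix}4\\9\end{pmatrix},\quad c=1,\quad r=30,\quad B=\begin{bmatrix}50&10&10\end{bmatrix}.$$
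*Here $F(b,z)=\min\{5b,\,b+z,\,3z\}$ and $d_S=4b^S$, so (H) holds and each firm is awarded 10 permits. The net shadow prices are $(0,3)$, and each firm earns 30. If firm 1 declares 39 units, the awards do not change but the prices become $(1,1)$. Firm 1 then earns 49.*

## 5 The optimal loss of stability

We say that $B$ has *concentration at most $\varepsilon$* if $b^N$ is positive and $b^i\le\varepsilon b^N$ for every $i$. This implies $1/n\le\varepsilon$, and hence $e^i\le\varepsilon e^N$.

**Definition 3** *The loss $\eta(\varepsilon,q)$ is the infimum of the numbers $\eta\in[0,1]$ with the following property. Every environment with at most $q$ resources has an incentive compatible sharing rule such that*
$$\sum_{i\in S}x_i(B)\geq(1-\eta)\,v^-(S)\quad\text{for all } S\subseteq N$$
*whenever $B$ satisfies (H) and has concentration at most $\varepsilon$.*

Incentive compatibility is required at all resource matrices, and only the stability guarantee is restricted. Equal division of $V$ has the property with $\eta=1$. For the upper bound, we use (H) only through the next lemma.

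**Lemma 4** *If (H) holds, then $(1-1/n)\,v^-(S)\le F(e^S)$ for every $S$.*

**Theorem 5** *There is an absolute constant $C$ such that, for all $0<\varepsilon\le1$ and $q\geq5$:*

*(a) $\eta(\varepsilon,q)\le C\min\{\varepsilon\sqrt{q\ln q},\ (\varepsilon\ln q)^{2/3}\}$;*

*(b) $\eta(\varepsilon,q)\geq C^{-1}\min\{\varepsilon\sqrt q,\ \varepsilon^{2/3}\}$;*

*(c) if $q\geq1/\varepsilon$, then $\eta(\varepsilon,q)\geq C^{-1}\min\{1,\ (\varepsilon\ln q)^{2/3}\}$.*

The bounds match up to a constant when $q$ is fixed and when $q\geq1/\varepsilon$. They never differ by more than a factor of order $(\ln q)^{2/3}$. They also imply that, along any sequence of parameters, $\eta(\varepsilon,q)\to0$ if and only if $\varepsilon\ln q\to0$.

### 5.1 An incentive compatible rule

Set
$$u=\min\Big\{2\varepsilon\sqrt{m\ln 2m},\ (2\varepsilon\ln 2m)^{2/3}\Big\},\qquad \tau=\frac{4u}{\ln 2m},\qquad \mu=\frac um.$$
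Throughout this subsection we assume $u\le1/16$, which implies $2\varepsilon\le u$. Define
$$\phi(\omega)=\omega+\tau\omega\big(\ln(m\omega)-1\big)-\mu\ln\omega,\qquad \gamma(y)=\min_j\frac{y\cdot a^j}{\pi_j}.$$
For a positive bundle $e$, the *regularized prices* $\hat y(e)$ solve the convex program
$$\min_{y\in\mathbb R^m_{++}}\ \sum_{t=1}^m\phi(y_te_t)-\ln\gamma(y).\tag{1}$$
If $e$ has a zero coordinate, we put $\hat y(e)=0$. These prices are expressed as fractions of total profit. The next lemma says that they are almost optimal and hard to manipulate.

**Lemma 6** *For every positive $e$, program (1) has a unique solution, and:*

*(a) $\hat y(e)\cdot e\le1+u$ and $(1+4u)F(e)\,\hat y(e)\in Y$;*

*(b) if $0\le h\le f\le2\varepsilon e$, then $\hat y(e-h)\cdot(f-h)\le(1+u)\,\hat y(e)\cdot f$.*

For distinct firms $i$ and $k$, let
$$\sigma_i^k(B)=\sup_{0\le h\le(b^i,0)}\hat y\big(e^{N\setminus k}-h\big)\cdot(e^i-h).$$
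This is the largest share that $i$ could reach by concealment in the industry without $k$. It is finite by Lemma 6(a). With $\Gamma=(1+u)(1+2u)$, our rule is
$$x_i^k=\frac{F(e^{N\setminus k})\,\sigma^k_i}{\Gamma}\quad(i\neq k),\qquad x_k^k=V-\sum_{i\neq k}x_i^k,\qquad x=\frac1n\sum_{k\in N}x^k.\tag{2}$$

**Proposition 7** *The sharing rule (2) is incentive compatible. For every $B$ with concentration at most $\varepsilon$ there is $y\in Y$ such that*
$$(1-7u)\,y\cdot e^i\le x_i(B)\le3\varepsilon V\quad\text{for all } i\in N.$$

This proposition does not use (H). Since $y\cdot e^S\geq F(e^S)$, the rule selects an approximate core allocation of the linear production game $S\mapsto F(e^S)$.

### 5.2 A lower bound for all sharing rules

The lower bound uses industries in which hiding a cheap resource slightly raises the price of a valuable bundle. To do this in many directions with few resources, we need a geometric fact. Inclusions of this kind are known for random $\pm1$ polytopes (Giannopoulos and Hartzoulaki, 2002), and we include a short proof.

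**Lemma 8** *Let $\ell,L\geq1$ be integers and $K=\ell L^2$. There is a set $\Sigma\subseteq\{-1,1\}^K$ with $O(K\,16^\ell)$ elements whose convex hull contains $[-\frac1{2L},\frac1{2L}]^K$.*

A sharing rule need not use prices at all. The next lemma shows that a fringe of small firms forces any nearly stable allocation to be close to a price allocation.

**Lemma 9** *Let $\mathcal A$ be a finite set of nonzero vectors in $\mathbb R^k_+$. Put $Y'=\{y\geq0: y\cdot a\geq1\ \forall a\in\mathcal A\}$ and $G(b)=\min_{y\in Y'}y\cdot b$. Suppose that the firms consist of a set $I$ and a fringe. Each fringe firm owns $1/M$ units of a single resource, and the fringe owns a positive bundle $\varphi$ in total. Suppose that the following vectors belong to $[0,\varphi]\cap\frac1M\mathbb Z^k$:*

- *$b^N/2-b^T$, for every $T\subseteq I$;*
- *some positive multiple of each $a\in\mathcal A$.*

*If $X(S)\geq G(b^S)$ for all $S$ and $X(N)\le G(b^N)+\Delta$, then there is $\bar y\in Y'$ with*
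$$\bar y\cdot b^N\le G(b^N)+2\Delta,\qquad \sum_{i\in I}|X_i-\bar y\cdot b^i|\le\Delta.$$

**Proposition 10** *There is an absolute constant $C_1$ such that, for $0<\varepsilon\le1$, integers $\ell,L\geq1$ and $q\geq C_1L^232^\ell$,*
$$\eta(\varepsilon,q)\geq\tfrac1{30000}\min\{\varepsilon\ell L,\ L^{-2}\}.$$
*For $\ell=L=1$ it suffices that $q\geq5$.*

## 6 Exact stability using the $CEA$ rule

The $CEA$ rule treats a coalition as one claimant. When permits are scarce, a coalition therefore loses permits by breaking away. This loss can pay for the error in Proposition 7.

**Theorem 11** *Let $\beta\geq1$ and $0<\theta\le1$. There is $n_0=n_0(\beta,\theta)$ such that every environment with $n\geq n_0\ln 2m$ has an incentive compatible sharing rule that selects an element of the pessimistic core at every $B$ satisfying:*

*(i) the concentration is at most $\beta/n$;*

*(ii) $\sum_{i\in N}F(e^i)\le(1-\theta)V$;*

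*(iii) $F(b^N,2r)\geq(1+\theta)V$;*

*(iv) $d_i\geq(3\beta/\theta)\,r/n$ for every $i$.*

In words, the firms have comparable sizes, pooling is valuable, permits are valuable, and the cap is well below individual demands.

**Example 12** *Let there be one resource and two products, with columns $(2,1)$ and $(1,60)$ and net profits 3 and 61. Half of the firms own $3r/n$ units and the other half own $r/(2n)$. Then $V=11r/4$, $\sum_iF(e^i)=9r/4$, $F(b^N,2r)=15r/4$ and $d_i\geq30r/n$. Conditions (i)–(iv) hold with $\beta=12/7$ and $\theta=2/11$.*

## 7 Managerial implications

A truthful rule for awarding permits does not ensure truthful declarations when firms later trade. The authority must also consider how the joint profit is divided. In our model, a bound on ownership concentration is enough to design a fully truthful division, and no prior distribution over resources is needed.

Rule (2) distributes exactly the maximal profit, so it needs no subsidy and leaves the tax revenue untouched. Its cost is a small incentive to break away, which an exit levy of a fraction $8u$ of profits removes under (H) and the concentration bound. Under the conditions of Theorem 11 no levy is needed. Tightening the cap can thus help to reconcile disclosure with stability.

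## 8 Concluding remarks

We have determined the worst-case loss of stability caused by truthful profit sharing. The order is exact for a fixed number $q\geq5$ of resources and for $q\geq1/\varepsilon$. A logarithmic gap remains between these regimes, and we have not optimized the constants.

The incentive constraint concerns single firms whose concealed resources stay idle. Joint concealment and private technologies require a separate analysis. Rule (2) guarantees individual rationality only up to the stated loss, and we claim no participation guarantee outside the concentration bound.

When $u=2\varepsilon\sqrt{m\ln 2m}$ and the concentration bound holds, the proof of Lemma 6 shows that the suprema $\sigma_i^k$ are attained at $h=0$. The payoffs then come from convex programs. We do not know whether they can be computed efficiently in the other regime.

## 9 Appendix

Let $z_S$ denote the $CEA$ award of $S$ when all outsiders stay single. Then $v^-(S)\le F(b^S,z_S)$, and each outsider $j$ receives at least $\min\{d_j,z_S\}$.

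**Proof of Lemma 4.** Let $s=|S|$. By monotonicity and homogeneity of $F$, it suffices to show that $z_S\le sr/(n-1)$. This is clear if $s\geq n-1$.

Suppose that $s\le n-2$ and $z_S>sr/(n-1)$. Each outsider $j$ then receives at least $\min\{d_j,r/(n-1)\}$. If all outsiders have $d_j\geq r/n$, the awards add up to more than $r$, which is impossible.

So one outsider demands $r/n-\delta$ with $\delta>0$, and by (H) the others demand at least $r/n+\delta$. If $r/n+\delta\geq r/(n-1)$, these $n-s-1$ others receive at least $r/(n-1)$ each. If not, the outsiders together receive at least $(n-s)r/n$. In both cases the total exceeds $r$, a contradiction. ■

**Proof of Lemma 6.** The objective in (1) is strictly convex, because $\phi$ is strictly convex and $\gamma$ is positive and concave. Up to a constant, it is bounded below by $\sum_t[\phi(y_te_t)-\ln(1+y_t)]$. Each summand tends to $+\infty$ as $y_t\to0$ or $y_t\to\infty$. Hence there is a unique solution $y=\hat y(e)$.

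Write $\psi(\omega)=1+\tau\ln(m\omega)$, so that $\phi'(\omega)=\psi(\omega)-\mu/\omega$.

*(a)* Put $\omega_t=y_te_t$ and $\Omega=\sum_t\omega_t$. By optimality, the vector $\chi$ with $\chi_t=e_t\phi'(\omega_t)$ is a supergradient of $\ln\gamma$ at $y$. It is therefore a convex combination of the vectors $a^j/(y\cdot a^j)$, over the products $j$ that attain $\gamma(y)$. Consequently
$$\chi\cdot y=1,\qquad \chi=Aw\ \text{ for some } w\geq0 \text{ with } \pi\cdot w=1/\gamma(y).$$
The first equation reads $\Omega+\tau\sum_t\omega_t\ln(m\omega_t)=1+u$. By Jensen's inequality the sum is at least $\Omega\ln\Omega$, which is positive if $\Omega>1$. Hence $\Omega\le1+u\le2$. Since $\chi\geq0$, we obtain
$$0\le\phi'(\omega_t)\le\psi(\omega_t)\le1+\tau\ln2m=1+4u.\tag{3}$$
Thus $Aw\le(1+4u)e$, which gives $1/\gamma(y)\le(1+4u)F(e)$. This is equivalent to $(1+4u)F(e)y\in Y$.

*(b)* Program (1) is invariant under changes in the units of the inputs, so we may assume $e=\mathbf 1$. We note that $\tau<1/5$. Moreover $2\varepsilon/\tau\le1/4$, because this ratio equals $\sqrt u/4$ or $\frac14\sqrt{\ln(2m)/m}$, according to which term defines $u$.

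Let $y'=\hat y(\mathbf 1-h)$ and $\omega'_t=(1-h_t)y'_t$, and let $\chi'_t=(1-h_t)\phi'(\omega'_t)$ be the associated supergradient. Direct substitution gives
$$\phi'(y'_t)-\chi'_t=h_t\psi(\omega'_t)-\tau\ln(1-h_t).$$
By (3) applied to $\mathbf 1-h$, and since $h_t\le1/16$, this quantity lies in $[0,2h_t]$.

Concavity of $\ln\gamma$ gives $(\chi'-\chi)\cdot(y'-y)\le0$, where $\chi_t=\phi'(y_t)$. With $\delta_t=\max\{y'_t-y_t,0\}$, it follows that
$$\sum_t\big(\phi'(y'_t)-\phi'(y_t)\big)(y'_t-y_t)\le2h\cdot\delta.$$
Every term on the left is nonnegative. When $\delta_t>0$, we also have $\phi'(y'_t)-\phi'(y_t)\geq\tau\delta_t/y'_t+\mu\delta_t/(y'_t)^2$. Therefore
$$\tau Q+\mu W\le2h\cdot\delta,\qquad\text{where } Q=\sum_t\frac{\delta_t^2}{y'_t},\quad W=\sum_t\frac{\delta_t^2}{(y'_t)^2}.\tag{4}$$

Put $H=y'\cdot h$ and $\alpha=y'\cdot f$, so that $H\le\alpha$. The gain from concealment is
$$\alpha-H-y\cdot f\le f\cdot\delta-H.$$
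By the Cauchy–Schwarz inequality and $h\le f\le2\varepsilon\mathbf 1$,
$$h\cdot\delta\le\sqrt{2\varepsilon HQ},\qquad f\cdot\delta\le\sqrt{2\varepsilon\alpha Q}.\tag{5}$$
Combining (4) and (5), we get $\sqrt Q\le2\sqrt{2\varepsilon H}/\tau$, and then
$$f\cdot\delta\le(4\varepsilon/\tau)\sqrt{\alpha H}\le\alpha/2.$$
As $\alpha\le y\cdot f+f\cdot\delta$, this yields $\alpha\le2y\cdot f$. We distinguish two cases.

1) If $u=(2\varepsilon\ln2m)^{2/3}$, the gain is at most
$$(4\varepsilon/\tau)\sqrt{\alpha H}-H\le(2\varepsilon/\tau)^2\alpha=u\alpha/16\le u\,y\cdot f.$$

2) If $u=2\varepsilon\sqrt{m\ln2m}$, then $\tau\mu=16\varepsilon^2$. We have $h\cdot\delta\le H\max_t(\delta_t/y'_t)\le H\sqrt W$. So (4) gives $\tau Q\le2H\sqrt W-\mu W\le H^2/\mu$. By part (a), $\alpha\le2y\cdot f\le4\varepsilon(1+u)\le8\varepsilon$. Now (5) gives
$$f\cdot\delta\le H\sqrt{16\varepsilon^2/(\tau\mu)}=H,$$
and the gain is at most zero. ■

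**Proof of Proposition 7.** Fix $k$. For $i\neq k$, the number $\sigma_i^k$ is a supremum over the declarations $\hat b^i\le b^i$ of a nonnegative quantity that depends on $i$'s resources only through $\hat b^i$. It is therefore nondecreasing in $b^i$. So is $F(e^{N\setminus k})$, and hence so is $x_i^k$.

The sum $\sum_{i\neq k}x^k_i$ does not depend on $b^k$, while $V$ is nondecreasing in $b^k$. Thus every $x^k$ is an incentive compatible sharing rule, and so is their average.

Now let $B$ have concentration at most $\varepsilon$. Write $e=e^{N\setminus k}$ and $V_k=F(e)\le V$. Then $e\geq(1-\varepsilon)e^N$, so $e^i\le2\varepsilon e$ for all $i\in N$, including $k$. By Lemma 6,
$$\hat y(e)\cdot e^i\le2\varepsilon(1+u)\quad(i\in N),\qquad \hat y(e)\cdot e^i\le\sigma_i^k\le(1+u)\,\hat y(e)\cdot e^i\quad(i\neq k).$$
Hence $\sum_{i\neq k}x_i^k\le V_k(1+u)^2/\Gamma$. Using $u\geq2\varepsilon$, we obtain
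$$x_k^k\geq V_k\,u(1+u)/\Gamma\geq V_k\,\hat y(e)\cdot e^k/\Gamma.$$
The vector $y^k=(1+4u)V_k\hat y(e)$ belongs to $Y$, and for every $i\in N$
$$x_i^k\geq\frac{y^k\cdot e^i}{(1+4u)\Gamma}\geq(1-7u)\,y^k\cdot e^i.$$
Averaging over $k$ proves the lower bound, with $y=\frac1n\sum_ky^k\in Y$.

Finally, $x_i^k\le2\varepsilon V$ for $i\neq k$, and $x_k^k\le V$. Thus $x_i\le(2\varepsilon+1/n)V\le3\varepsilon V$. ■

**Proof of Lemma 8.** Fix $w\in\mathbb R^K$ and split it into $\ell$ blocks $w^1,\dots,w^\ell$ of length $L^2$. Let $\sigma$ be uniform on $\{-1,1\}^K$, split in the same way.

The variable $Z=\sigma^k\cdot w^k$ is symmetric and satisfies $EZ^4\le3(EZ^2)^2$. By the Paley–Zygmund inequality, $Z\geq\|w^k\|_2/2\geq\|w^k\|_1/(2L)$ with probability at least $3/32$. The blocks are independent, so the half-space $\{\sigma:\sigma\cdot w\geq\|w\|_1/(2L)\}$ has probability at least $\nu=(3/32)^\ell$.

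We use the net theorem of Haussler and Welzl (1987), in the form given by Matoušek (2002, Chapter 10). It states that a set system of VC dimension $D\geq2$ on a finite probability space has $O(D\nu^{-1}\ln\nu^{-1})$ points meeting all its sets of probability at least $\nu\le1/2$.

Half-spaces in $\mathbb R^K$ have VC dimension $K+1$. So there is a set $\Sigma$ of size $O(K\ell(32/3)^\ell)=O(K16^\ell)$ with $\max_{\sigma\in\Sigma}\sigma\cdot w\geq\|w\|_1/(2L)$ for every $w$. This inequality between support functions is the required inclusion. ■

**Proof of Lemma 9.** Let $\bar y_t$ be the total payoff of the fringe owners of resource $t$, divided by $\varphi_t$. It is nonnegative because $X_i\geq G(b^i)\geq0$.

For any $w\in[0,\varphi]\cap\frac1M\mathbb Z^k$, the lowest paid fringe owners of each resource form a coalition that owns $w$ and receives at most $\bar y\cdot w$. Taking $w=\nu a$ with $a\in\mathcal A$ and $\nu>0$, we obtain $\bar y\cdot\nu a\geq G(\nu a)\geq\nu$. Hence $\bar y\in Y'$.

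Put $R=\bar y\cdot b^N-G(b^N)$ and $\rho_i=X_i-\bar y\cdot b^i$ for $i\in I$. Join a set $T\subseteq I$ with such a fringe coalition for $w=b^N/2-b^T$. The union owns $b^N/2$, so
$$X(T)+\bar y\cdot(b^N/2-b^T)\geq G(b^N)/2,\qquad\text{that is,}\qquad \rho(T)\geq-R/2.$$
The whole fringe receives exactly $\bar y\cdot\varphi$, so $\rho(I)=X(N)-\bar y\cdot b^N\le\Delta-R$. Taking $T=I$ gives $R\le2\Delta$. Taking $T=\{i\in I:\rho_i<0\}$ gives $\sum_{i\in I}|\rho_i|=\rho(I)-2\rho(T)\le\Delta$. ■

**Proof of Proposition 10.** We construct one environment and a finite family of resource matrices on which every rule fails.

*Step 1: the technology.* Let $K=\ell L^2$ and take $\Sigma$ from Lemma 8. Divide the *types* $1,\dots,K$ into $L^2$ groups of size $\ell$. There is one *main* resource for each $\sigma\in\Sigma$. There is one *control* resource for each pair $(J,\varsigma)$, where $J$ is a group and $\varsigma\in\{-1,1\}^J$.

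One further resource is added in Step 3. The total is $1+|\Sigma|+L^22^\ell$, which is at most $C_1L^232^\ell$ for a suitable $C_1$. For $\ell=L=1$ it equals 5.

For each $\zeta\in\{-1,1\}^K$ we define a price vector $y(\zeta)$ as follows.

- On the main resources, it is a rational probability vector on $\Sigma$ with barycenter $\zeta/(2L)$. This exists by Lemma 8.
- It gives the price $\kappa=1/(8L^2)$ to each control resource $(J,\zeta|_J)$, and zero to the other control resources.

Let $Y_0$ be the convex hull of these vectors, and let $Y'$ be the sum of $Y_0$ and the nonnegative orthant. The set $Y'$ is a rational polyhedron, is closed upwards and does not contain 0. It therefore equals $\{y\geq0:y\cdot a\geq1\ \forall a\in\mathcal A\}$ for a finite set $\mathcal A$ of nonzero, nonnegative rational vectors. By duality, the technology with columns $\mathcal A$ and unit profits has value
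$$G(b)=\min_{y\in Y'}y\cdot b=\min_\zeta y(\zeta)\cdot b.$$

For a type $j$, let $f^j$ be the indicator vector of the main resources with $\sigma_j=1$. Let $h^j$ be the indicator vector of the control resources $(J,\varsigma)$ with $j\in J$ and $\varsigma_j=1$. Taking convex combinations, for every $y\in Y_0$ there is $\zeta\in[-1,1]^K$ such that
$$y\cdot\mathbf 1=\frac98,\qquad y\cdot f^j=\frac12+\frac{\zeta_j}{4L},\qquad y\cdot h^j=\kappa\,\frac{1+\zeta_j}2.\tag{6}$$

*Step 2: the firms.* Choose a rational $\delta\in[\delta_0/2,\delta_0]$, where $\delta_0=\min\{\varepsilon/2,\,1/(4KL)\}$. The set $I$ contains $L$ firms of each type. A firm $i$ of type $j$ owns
$$b^i=\delta(f^j+\xi_ih^j),\qquad\xi_i\in\{0,1\}.$$
The vector $\xi$ indexes our family of resource matrices. A firm with $\xi_i=1$ can imitate $\xi_i=0$ by concealment.

The fringe owns $\varphi=\mathbf 1-\delta L\sum_j(f^j+h^j/2)$. Let $s_j$ count the firms of type $j$ with $\xi_i=1$, and put $D_j=2s_j-L$. Then
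$$b^N=\mathbf 1+\frac\delta2\sum_jD_jh^j.\tag{7}$$
Coordinatewise, $\varphi\geq3/4$, $b^I\le1/4$ and $7/8\le b^N\le9/8$. In particular $G(b^N)\le2$, and $0\le b^N/2-b^T\le\varphi$ for all $T\subseteq I$.

Split the fringe into firms that own $1/M$ units of a single resource. All the data are rational, so one integer $M\geq2/\varepsilon$ satisfies the hypotheses of Lemma 9 for every $\xi$. No firm owns more than a fraction $\varepsilon$ of any resource, and $n\geq1/\varepsilon$.

*Step 3: the permits.* Fix $0<\delta'\le1/(2n)$. Add a resource 0, of which every firm owns one unit. Each product in $\mathcal A$ now also needs $\delta'$ units of resource 0 and $\delta'$ permits. Add one product that needs only one unit of resource 0 and one permit. Set $r=c=1$ and all market prices equal to $1+\delta'$. The net profits are 1 for the products in $\mathcal A$ and $\delta'$ for the new product.

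Every plan uses as many permits as units of resource 0. Without a permit limit, an optimal plan exhausts resource 0, since otherwise it could make more of the new product. Hence $d_S=|S|$. So (H) holds, and the concentration is at most $\varepsilon$.

In every partition, each coalition receives at least $1/n\geq2\delta'$ permits. This is enough to carry out an optimal plan for $G(b^S)\le2$. Keeping the notation $b^S$ for the main and control resources, we have
$$v^-(S)\geq G(b^S),\qquad V\le G(b^N)+\delta'.$$

Suppose that an incentive compatible rule $x$ achieves a loss $\eta\le1/2$ on this family. Then $X=x/(1-\eta)$ satisfies the hypotheses of Lemma 9 with $\Delta=4\eta+2\delta'$. Take $\bar y$ from that lemma and choose $y\in Y_0$ with $y\le\bar y$. Since $y\cdot b^N\geq G(b^N)$, we have $(\bar y-y)\cdot b^I\le(\bar y-y)\cdot b^N\le2\Delta$. Hence
$$y\cdot b^N-G(b^N)\le2\Delta,\qquad\sum_{i\in I}|X_i-y\cdot b^i|\le3\Delta.\tag{8}$$
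For each $\xi$, fix such a $y$ and a vector $\zeta$ as in (6). By (6) and (7),
$$y\cdot b^N-G(b^N)=\frac{\delta\kappa}4\sum_j\big(D_j\zeta_j+|D_j|\big).$$
The first inequality in (8) therefore gives
$$\sum_jD_j\zeta_j\le\frac{64L^2\Delta}\delta-\sum_j|D_j|.\tag{9}$$

*Step 4: averaging the incentive constraints.* Draw $\theta_1,\dots,\theta_K$ independently and uniformly from $[0,1]$. Given these, let each firm of type $j$ have $\xi_i=1$ with probability $\theta_j$, independently.

Each $s_j$ is then uniform on $\{0,\dots,L\}$, and $E[\theta_j\mid\xi]=(s_j+1)/(L+2)$. Consequently
$$E|D_j|\geq\frac L2,\qquad E[s_j-L\theta_j\mid\xi]=\frac{D_j}{L+2},\qquad E[s_j(1-\theta_j)]=\frac L6.\tag{10}$$

For a firm $i$ of type $j$, condition on the $\theta$'s and on $\xi_{-i}$. The conditional mean of $(\xi_i-\theta_j)X_i$ is
$$\theta_j(1-\theta_j)\big[X_i(1,\xi_{-i})-X_i(0,\xi_{-i})\big],$$
which is nonnegative by incentive compatibility. Sum over $i\in I$, and use (6) and the second inequality in (8):
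$$0\le3\Delta+\delta\sum_jE\left[(s_j-L\theta_j)\Big(\frac12+\frac{\zeta_j}{4L}\Big)+\kappa\,s_j(1-\theta_j)\frac{1+\zeta_j}2\right].$$
The vector $\zeta$ is a function of $\xi$, and $E[s_j-L\theta_j]=0$. So (10), (9) and $L+2\le3L$ give
$$\begin{aligned}0&\le3\Delta+\frac\delta{4L(L+2)}\,E\sum_jD_j\zeta_j+\frac{\delta\kappa KL}6\\&\le3\Delta+16\Delta-\frac{\delta K}{24L}+\frac{\delta K}{48L}.\end{aligned}$$
Thus $4\eta+2\delta'=\Delta\geq\delta\ell L/912$.

Definition 3 covers all environments, so we may let $\delta'\to0$. As $\delta\ell L\le1/4$, the restriction $\eta\le1/2$ is harmless, and $\eta(\varepsilon,q)\geq\delta\ell L/3648$. Finally, $\delta\ell L\geq\frac18\min\{\varepsilon\ell L,L^{-2}\}$. ■

**Proof of Theorem 5.** *(a)* Take $u$ as in Subsection 5.1, with $m=q+1$. Environments with fewer resources have a smaller value of $u$. If $u>1/16$, then $\eta(\varepsilon,q)\le1<16u$. Otherwise, Proposition 7 and Lemma 4 give
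$$x(S)\geq(1-7u)F(e^S)\geq(1-7u)(1-\varepsilon)\,v^-(S)\geq(1-8u)\,v^-(S).$$
In both cases $\eta(\varepsilon,q)\le16u$, which proves (a).

*(b) and (c).* Let $q_0$ be a sufficiently large absolute constant. For $5\le q\le q_0$, Proposition 10 with $\ell=L=1$ gives $\eta(\varepsilon,q)\geq\varepsilon/30000$. This implies (b). It also implies (c), because there $\varepsilon\geq1/q_0$.

Now let $q>q_0$. For (b), apply Proposition 10 with
$$\ell=1,\qquad L=\Big\lfloor\min\big\{\sqrt{q/(32C_1)},\ \varepsilon^{-1/3}\big\}\Big\rfloor\geq1.$$
Then $\varepsilon L\le L^{-2}$, and $\varepsilon L$ has the required order.

For (c), take
$$\ell=\big\lfloor(\ln q)/20\big\rfloor\geq1,\qquad L=\big\lceil(\varepsilon\ell)^{-1/3}\big\rceil.$$
Since $q\geq1/\varepsilon$, we have $L\le2q^{1/3}$, so $C_1L^232^\ell\le4C_1q^{2/3+1/5}\le q$. Moreover $\varepsilon\ell L\geq L^{-2}\geq\frac14\min\{1,(\varepsilon\ell)^{2/3}\}$. Proposition 10 gives the claim. ■

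**Proof of Theorem 11.** Let $x$ be rule (2) for $\varepsilon=\beta/n$, and put
$$\eta=7u,\qquad\lambda=\eta\beta/\theta,\qquad\nu=\theta/(6\beta).$$
Since $u\le(2\beta/n_0)^{2/3}$, we can choose $n_0\geq3$ so large that $u\le1/16$ and $4\beta(\eta+\lambda)\le\nu\theta$. In particular $\eta\le\theta/4$ and $\lambda<1$.

The equal surplus rule
$$\tilde x_i=F(e^i)+\frac1n\Big(V-\sum_{j\in N}F(e^j)\Big)$$
is incentive compatible, because it is nondecreasing in $F(e^i)$ and in $V$. Hence so is $x'=(1-\lambda)x+\lambda\tilde x$.

Let $B$ satisfy (i)–(iv). Then $F(e^i)\le\varepsilon V$ and $0\le\tilde x_i\le2\varepsilon V$. With $y\in Y$ from Proposition 7, we get
$$(1-\eta-\lambda)\,y\cdot e^i\le x'_i\le3\beta V/n.\tag{11}$$
Summing the lower bound of Proposition 7 gives $y\cdot e^N\le V/(1-\eta)\le(1+2\eta)V$. By (iii),
$$y_mr\geq F(b^N,2r)-y\cdot e^N\geq\theta V/2.\tag{12}$$

By (iv), each firm is awarded $r/n$ when all firms stay single, so $v^-(\{i\})\le F(e^i)$. Also $x_i\geq F(e^i)-\eta\beta V/n$, and (ii) gives $\tilde x_i\geq F(e^i)+\theta V/n$. The choice of $\lambda$ now yields $x'_i\geq F(e^i)\geq v^-(\{i\})$.

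It remains to consider $s=|S|$ with $2\le s\le n-1$. Put $k=n-s$. By (iv), $z_S+k\min\{3\beta r/(\theta n),z_S\}\le r$. Therefore
$$\frac{z_S}r\le\max\Big\{\frac1{k+1},\ 1-\frac{3\beta k}{\theta n}\Big\}.\tag{13}$$
We distinguish two cases.

1) Suppose $k\le\nu n$. The second term in (13) is at least $1/2$, so it is the maximum. By concavity and (iii), $F(b^N,z)\le V-\theta V(1-z/r)$ for $z\le r$. Using (11),
$$v^-(S)\le F(b^N,z_S)\le V-3\beta kV/n\le V-x'(N\setminus S)=x'(S).$$

2) Suppose $k>\nu n$. Both terms in (13) are at most $(1-\nu)s/n$. For the first, note that $s(k+1)\geq2(n-1)\geq6n/5\geq n/(1-\nu)$. The second is at most $1-2k/n=(s-k)/n\le s/n-\nu$. Hence, by (12),
$$v^-(S)\le y\cdot(b^S,z_S)\le y\cdot e^S-\frac{\nu\theta sV}{2n}.$$
On the other hand, $y\cdot e^S\le s\varepsilon\,y\cdot e^N\le2\beta sV/n$, so (11) gives
$$x'(S)\geq y\cdot e^S-\frac{2\beta(\eta+\lambda)sV}n.$$
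Since $4\beta(\eta+\lambda)\le\nu\theta$, we conclude that $x'(S)\geq v^-(S)$.

As $x'(N)=V$, the vector $x'(B)$ belongs to the pessimistic core. ■
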